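# Unifying Convergence and No-regret without a Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm $RV_{\sigma(t)}$ of Banerjee and Peng combines no-regret payoff with convergence in self-play, but it needs (1) a clock that drives its σ-schedule and (2) its portion of an equilibrium. We ask whether an action that the learner is discarding can serve as the clock. We show that it can, and that in zero-sum games the equilibrium need not be known either. Our learner, $MD_{\sigma(\pi)}$, is plain mirror descent with one fixed regularizer, and its only state is its current policy. In continuous time it achieves (a) convergence to best response against eventually stationary opponents, (b) regret $O(T^\alpha)$ for any chosen $\alpha\in(0,1)$, *and* (c) convergence to Nash equilibrium in self-play, from every interior start, in every zero-sum game where each agent has an action that no equilibrium uses. For $\alpha<1/2$ and a unique equilibrium, this convergence holds *exactly when* the equilibrium is not completely mixed. We also give a version for constant step sizes, show that regularizers with constant regret cannot achieve (c), and prove a local result for general-sum games.

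## 1 Introduction

A multiagent learner is usually judged against several classes of opponents at once. It should learn a best response to opponents that settle down, reach a Nash equilibrium against copies of itself, and have no regret against everyone else. ReDVaLeR [1] meets each of the last two demands, but at different values of a learning rate parameter σ. Banerjee and Peng [2] reconciled them in $RV_{\sigma(t)}$ by letting σ decay on a schedule. Such an agent must keep a clock, and must be told its portion of an equilibrium.

The main convergence theorem of [2] concerns completely mixed equilibria. One of its two experiments, however, uses a game in which each agent leaves an action unused. There the probability of the unused action already decays with time. This suggests our question: *can an action that the learner is discarding replace the σ-schedule?* Such a learner would update its policy from nothing but that policy and its current payoffs.

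Existing theory points to a negative answer. The standard no-regret learners of this kind are the regularized learners, which include the Replicator Dynamics. In zero-sum games they are expected to drop the unused actions and then cycle among the others forever [3]. Under the usual assumptions, only pure equilibria can be asymptotically stable for them [4].

We show that the answer is positive. One explicit regularizer, independent of the game, makes the discarded actions damp the cycling of the others. To our knowledge this is the first time-invariant regularized learner that converges to mixed equilibria from all interior starts in an open set of zero-sum games. Among zero-sum games with a unique equilibrium, it converges in every game where any regularized learner could. Sections 2 and 3 give the background and related work. Section 4 defines $MD_{\sigma(\pi)}$, section 5 analyzes it, and section 6 concludes.

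## 2 Repeated Games and Regularized Learners

Agent $i$ has a finite action set $A_i$ and a policy $\pi_i\in\Delta(A_i)$. The policy is *interior*, or *completely mixed*, if all its entries are positive. The vector $V_i^t$ lists the expected payoffs of the agent's actions against the opponents' policies at time $t$. We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $\hat z=\max_j z_j$. We drop the index $i$ when only one agent is involved.

**Definition 1** *The regret of a learner is $Rg^T=\max_j\int_0^T V_j^t\,dt-\int_0^T\pi^t\cdot V^t\,dt$. The learner is no-regret if $Rg^T\le o(T)$ against all opponents.*

**Definition 2** *A regularizer is a smooth function $h$ on the interior policies, with positive definite Hessian along the simplex, such that*
$$\psi(z)=\max_\pi\,\{z\cdot\pi-h(\pi)\}$$
*is attained at an interior policy $Q(z)$ for every $z$. The corresponding regularized learner is*
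$$\dot z^t=V^t,\qquad \pi^t=Q(z^t).\tag{1}$$
*Its discrete form with step size $\eta$ is $z^{t+1}=z^t+\eta V^t$.*

This learner is also called mirror descent, or follow-the-regularized-leader. The map $Q$ is smooth, and $\nabla\psi=Q$. Since $z=\nabla h(\pi)$ up to a multiple of $\mathbf 1$, the policy is the whole state of the learner. Integrating $\frac{d}{dt}\psi(z^t)=\pi^t\cdot V^t$ gives
$$Rg^T=\max_j\,(z^T_j-z^0_j)-\psi(z^T)+\psi(z^0).\tag{2}$$

A two-agent *zero-sum* game has payoff matrices $\mathbf R$ and $-\mathbf R$. Adding a constant to an agent's payoffs does not change its policies, so we take the value of the game to be 0. We stack the two agents' vectors, so that an index $j$ ranges over the actions of both, and put
$$M=\begin{pmatrix}0&\mathbf R\\-\mathbf R^\top&0\end{pmatrix},\qquad V=M\pi,\qquad c(\pi)=-M\pi .$$
Each agent's block of $M\pi$ has a non-negative maximum. The equilibria form the polytope $E=E_1\times E_2=\{\pi: c(\pi)\ge0\}$.

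**Definition 3** *An action in a zero-sum game is* spare *if no equilibrium uses it. We write $U_i$ for the spare actions of agent $i$, and $U=U_1\cup U_2$.*

For example, the only equilibrium in Table 1 has both agents play $[\frac12,\frac12,0]$, so both third actions are spare. In general a spare action need not be dominated.

**Table 1.** Matching Pennies with a spare action for each agent.
$$\mathbf R=\begin{pmatrix}1&-1&2\\-1&1&2\\-2&-2&0\end{pmatrix}$$

We use two classical facts.

- **(F1)** Strict complementarity [5]. If $j\notin U$, then $c_j(\pi)=0$ for all $\pi\in E$. Some $\pi\in E$ has $c_j(\pi)>0$ for all $j\in U$.
- **(F2)** Hoffman's bound [6]. There is a constant $C$ such that every profile $\pi$ is within distance $C\max_j(M\pi)_j$ of $E$.

## 3 Related Work

WoLF-IGA [7] obtains convergence in $2\times2$ games from a variable learning rate, while GIGA [8] obtains no-regret from a decreasing one. $RV_{\sigma(t)}$ [2] obtains both from an explicit schedule.

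Time-invariant regularized learners have constant regret in continuous time when the regularizer is bounded [9, 3], but the results on their convergence to mixed equilibria are negative. The closest work is by Mertikopoulos, Papadimitriou and Piliouras [3]. They prove recurrence in zero-sum games with a completely mixed equilibrium. Otherwise they prove convergence to the face spanned by the equilibria, and propose the heuristic that play cycles on this face forever. Flokas et al. [4] prove that only strict equilibria are asymptotically stable, and recent work treats stable sets [10]. With constant step sizes, play moves away from completely mixed equilibria [11].

The regularizers in [3, 4, 10] are finite on the closed simplex, so the learner restricts to a learner of the same kind on each face. Ours is infinite on the boundary, and we contradict none of these theorems. We show that the heuristic of [3] fails for such a regularizer. The energy identity (9) and the volume argument in Theorem 9 come from [3, 4].

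The known remedies add something to the learner: remembered payoffs in optimistic methods [12, 13], a reference policy [14], or time-varying regularization [15]. We do not compete with their rates. The Brown–von Neumann dynamics [16] converge without any such addition, but offer no bound on regret. Decreasing learning rates, and their interpretation as vanishing regularization, are well known [17, 18]. Our contribution is to produce this effect with a *fixed* regularizer. The resulting rates depend on the play, differ between the agents, and need not decrease monotonically.

## 4 Our Approach: Mirror Descent with Policy-dependent σ

Fix $\alpha\in(0,1)$. For an interior policy $\pi$, let
$$f(\pi)=\tfrac12|\pi|^2,\qquad s_j(\pi)=\Big(\frac{f(\pi)}{\pi(j)}\Big)^{\frac1{1-\alpha}},\qquad \rho(\pi)=\frac1{\sigma(\pi)}=\frac1\alpha\sum_j s_j(\pi)^\alpha.\tag{3}$$

**Definition 4** *$MD_{\sigma(\pi)}$ is the regularized learner with*
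$$h(\pi)=(1-\alpha)\rho(\pi)f(\pi)=\frac{1-\alpha}{\alpha}\,f(\pi)^{\frac1{1-\alpha}}\sum_j\pi(j)^{-\frac\alpha{1-\alpha}}.$$

For $\alpha=1/2$ this is $h(\pi)=\frac14|\pi|^4\sum_j1/\pi(j)$. Lemma 1 shows that $\nabla h=\rho\pi-s$. Hence $\pi=Q(z)$ satisfies, for some scalar $\lambda$,
$$\pi=\sigma\,(z+s-\lambda\mathbf 1),\qquad \pi(j)=f(\pi)\,s_j^{\alpha-1}.\tag{4}$$

Thus σ acts as a learning rate on the cumulative payoffs. We will see that $s_j$ is roughly the lag of action $j$ behind the best action. A spare action lags linearly in $t$, and this drives σ down like $t^{-\alpha}$ for *all* actions. The learner is not told which actions are spare.

## 5 Analysis of $MD_{\sigma(\pi)}$

As in [2], time is continuous unless stated otherwise. Bounds $O(\cdot)$ hold for $t\ge1$, with constants that may depend on the game, the parameters and the initial policies. The following lemma is used throughout.

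**Lemma 1** *The function $h$ is a regularizer. Let $\pi=Q(z)$, and let $s,\rho,\sigma$ be evaluated at $\pi$. Then:*

1. *$h(q)\ge h(\pi)+(\rho\pi-s)\cdot(q-\pi)+\frac\rho2|q-\pi|^2$ for every interior $q$.*
2. *$\psi(z)-q\cdot z=\frac\rho2|\pi-q|^2-\rho f(q)+q\cdot s$ for every policy $q$.*
3. *$0\le\psi(z+v)-\psi(z)-\pi\cdot v\le\frac\sigma2|v|^2$ for every $v$.*
4. *Each of $\hat z-\psi(z)$, $\ \hat z-\pi\cdot z$, $\ \rho$ and $|s_j-(\hat z-z_j)|$ lies in $[0,\,C(1+|z|)^\alpha]$, where $C$ depends only on $\alpha$ and the number $k$ of actions.*

**Proof :** For any positive vector $q$, the concave function
$$u\mapsto\frac{f(q)}\alpha\sum_ju_j^\alpha-u\cdot q$$
is maximized over $u>0$ at $u=s(q)$. Since $s(q)\cdot q=\alpha\rho(q)f(q)$, its maximum is $h(q)$. So for any positive $\pi$ we have $h(q)\ge\rho(\pi)f(q)-s(\pi)\cdot q$, with equality at $q=\pi$. This gives part 1, and also $\nabla h=\rho\pi-s$ and $\nabla^2h\succeq\rho I$. On the simplex $\frac1{2k}\le f\le\frac12$, so $h$ tends to infinity at the boundary. Hence $h$ is a regularizer.

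By (4), $\psi(z)-q\cdot z=(\pi-q)\cdot(\rho\pi-s)-\rho f(\pi)+s\cdot\pi$, which simplifies to part 2. The lower bound in part 3 is the convexity of $\psi$. The upper bound holds because part 1 gives
$$(z+v)\cdot q-h(q)\le\psi(z)+v\cdot\pi+v\cdot(q-\pi)-\tfrac\rho2|q-\pi|^2.$$

For part 4, write $\hat z-\psi(z)=(\hat z-\pi\cdot z)+h(\pi)$. Both terms are non-negative, and $\pi$ minimizes their sum. Compare $\pi$ with the policy that mixes a best action, with weight $1-\epsilon$, and the uniform policy. This bounds the sum by $2\epsilon|z|+C\epsilon^{-\alpha/(1-\alpha)}$. Taking $\epsilon=(1+|z|)^{\alpha-1}$ bounds the first two quantities and $h(\pi)$, and therefore $\rho$. Finally, (4) gives $\lambda=\pi\cdot z-(2-\alpha)\rho f(\pi)$ and $s_j-(\hat z-z_j)=\lambda-\hat z+\rho\pi(j)$. □

### 5.1 Convergence against eventually stationary opponents

It is enough that the opponents' policies have a limit.

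**Theorem 2** *If the opponents' policies converge, then the policy of an $MD_{\sigma(\pi)}$ agent converges to the set of best responses to their limit.*

**Proof :** Let $V^t\to V$, so that $z^t/t\to V$. By Lemma 1(4), $(\hat z^t-\pi^t\cdot z^t)/t\to0$. Hence $\pi^t\cdot V\to\max_jV_j$. □

### 5.2 No-regret property

**Theorem 3** *In any game and against any opponents, an $MD_{\sigma(\pi)}$ agent has $Rg^T\le O(T^\alpha)$.*

**Proof :** We have $|z^T|=O(T)$. Apply Lemma 1(4) to (2). □

### 5.3 Convergence in Self-play

In this subsection the game is zero-sum. We treat the continuous and discrete forms together. In the discrete form we absorb $\eta$ into $M$, and hold $z^t$ and $\pi^t$ constant between integer times.

**Games with spare actions** The game may have many equilibria, so we first identify the one that the agents will select.

**Lemma 4 (Selected equilibrium)** *There is a $\pi^*\in E$ with the following properties, where $c=c(\pi^*)$, $f_i^*=f(\pi_i^*)$ and $\kappa_i=\sum_{j\in U_i}c_j^\alpha$. First, $c_j>0$ for all $j\in U$. Second, for all $\pi\in E$,*
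$$\sum_i\sum_{j\in U_i}f_i^*c_j^{\alpha-1}\big(c_j(\pi)-c_j\big)\le\sum_i\kappa_i\,\pi_i^*\cdot(\pi_i-\pi_i^*).\tag{5}$$

**Proof :** On $E$, the function $K_i=\sum_{j\in U_i}c_j(\pi)^\alpha$ depends only on $\pi_{-i}$. It is continuous, non-negative and concave. Consider an auxiliary game in which agent $i$ chooses $\pi_i\in E_i$ to minimize
$$J_i=\alpha K_i(\pi_{-i})f(\pi_i)-f(\pi_{-i})K_{-i}(\pi_i).$$
The strategy sets are compact and convex. Each cost is continuous, and convex in the agent's own choice. Such a game has an equilibrium $\pi^*$ [19].

Suppose $c_j=0$ for some $j\in U_{-i}$. Move $\pi_i^*$ a fraction $\epsilon$ of the way towards agent $i$'s portion of the profile in (F1). This changes $J_i$ by at most $O(\epsilon)-a\epsilon^\alpha$ for some $a>0$, which is negative for small $\epsilon$. Hence $c_j>0$ on $U$, and $J_i$ is differentiable at $\pi^*$. Adding the two first order conditions and dividing by $\alpha$ gives (5). □

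Fix this $\pi^*$, and define
$$X(t)=\int_0^t\pi^\tau d\tau,\qquad \xi(t)=X(t)-t\pi^*,\qquad G(t)=\sum_i\big(\psi_i(z_i^t)-\psi_i(z_i^0)\big).\tag{6}$$
Since $\pi\cdot M\pi=0$, we have $G=0$ in continuous time. In the discrete form, Lemma 1(3) gives
$$0\le G(T)\le C\sum_{t<T}\big(\sigma(\pi_1^t)+\sigma(\pi_2^t)\big).\tag{7}$$
At all times (integer times in the discrete form),
$$z^t=z^0+MX(t)=z^0-tc+M\xi(t).\tag{8}$$
Since $\pi^*\cdot MX=c\cdot X$, at the same times we have, for a constant $C_0$,
$$\sum_i\big(\psi_i(z_i^t)-\pi_i^*\cdot z_i^t\big)=C_0+G(t)-c\cdot X(t).\tag{9}$$

By Lemma 1(2), the left side of (9) contains the term $-\sum_i\rho_if_i^*$, which can be of order $t^\alpha$. The next lemma shows that it is cancelled by $c\cdot X(t)$, the payoff lost on spare actions. For $j\in U$ and $u\ge0$, let
$$b_j(u)=\frac{c_j^\alpha}{\alpha}+c_j^{\alpha-1}(u-c_j)-\frac{u^\alpha}{\alpha}.$$
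This function is convex and non-negative, and vanishes only at $u=c_j$.

**Lemma 5 (Damping)** *If $G(t)=O(t^\alpha)$, then*
$$\sum_i\frac{\rho_i(T)}2|\pi_i^T-\pi_i^*|^2+T^\alpha\sum_i\sum_{j\in U_i}f_i^*\,b_j\Big(\frac{s_j(T)}T\Big)\le G(T)+O(T^{\alpha^2}).$$

**Proof :** We first estimate the lags $s_j$. We then bound $c\cdot X$ from below and $\sum_i\rho_if_i^*$ from above.

**Step 1:** By Lemma 1(4), $\hat z_1^t+\hat z_2^t\le G(t)+O(t^\alpha)=O(t^\alpha)$. Each $\hat z_i^t$ is bounded below, because $z^t=MX(t)+O(1)$ and the value of the game is 0. So $\hat z_i^t=O(t^\alpha)$ for both agents. By (F2), $X(t)/t$ is within $O(t^{\alpha-1})$ of some $\tilde\pi\in E$, which may depend on $t$. Using Lemma 1(4) again,
$$s_j(t)=t\,c_j(\tilde\pi)+O(t^\alpha),\qquad \xi(t)=t(\tilde\pi-\pi^*)+O(t^\alpha).\tag{10}$$
By (F1), $s_j(t)=O(t^\alpha)$ for $j\notin U$. Define
$$\ell(t)=\sum_i\sum_{j\in U_i}f_i^*c_j^{\alpha-1}\big(s_j(t)-tc_j\big),\qquad L(t)=\sum_i\kappa_i\,\pi_i^*\cdot\xi_i(t),\qquad K=\sum_i\kappa_if_i^*.$$
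Applying (5) to $\tilde\pi$ and using (10) gives
$$\ell(t)\le L(t)+O(t^\alpha).\tag{11}$$

**Step 2:** The function $(q,u)\mapsto f(q)u^{\alpha-1}$ is jointly convex for $u>0$. Indeed, $f(q)/y$ is jointly convex and non-increasing in $y>0$, and $y=u^{1-\alpha}$ is concave. For $j\in U_i$, its value at $(\pi_i^t,s_j(t))$ is $\pi^t(j)$, by (4). Its tangent plane at $(\pi_i^*,tc_j)$ therefore gives
$$\pi^t(j)\ge(tc_j)^{\alpha-1}\big[f_i^*+\pi_i^*\cdot(\pi_i^t-\pi_i^*)\big]-(1-\alpha)f_i^*(tc_j)^{\alpha-2}\big(s_j(t)-tc_j\big).$$
Multiply by $c_j$, sum over $j\in U$, and use (11):
$$\begin{aligned}c\cdot\pi^t&\ge Kt^{\alpha-1}+t^{\alpha-1}\dot L(t)-(1-\alpha)t^{\alpha-2}\ell(t)\\&\ge\frac d{dt}\Big[\frac K\alpha t^\alpha+t^{\alpha-1}L(t)\Big]-O(t^{2\alpha-2}).\end{aligned}$$
Since $2\alpha-1<\alpha^2$, integrating over $[1,T]$ gives
$$c\cdot X(T)\ge\frac K\alpha T^\alpha+T^{\alpha-1}L(T)-O(T^{\alpha^2}).\tag{12}$$

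**Step 3:** Let $B$ be the double sum in the statement. By Step 1, the actions outside $U$ contribute $O(T^{\alpha^2})$ to $\rho_i(T)$. The definition of $b_j$ and (11) then give
$$\begin{aligned}\sum_i\rho_i(T)f_i^*&=\frac K\alpha T^\alpha+T^{\alpha-1}\ell(T)-T^\alpha B+O(T^{\alpha^2})\\&\le\frac K\alpha T^\alpha+T^{\alpha-1}L(T)-T^\alpha B+O(T^{\alpha^2}).\end{aligned}\tag{13}$$
By (9), Lemma 1(2) and $\pi^*\cdot s\ge0$,
$$\sum_i\frac{\rho_i(T)}2|\pi_i^T-\pi_i^*|^2\le C_0+G(T)+\sum_i\rho_i(T)f_i^*-c\cdot X(T).$$
Substituting (12) and (13) completes the proof. □

We can now state the main theorem. It does not assume that the equilibrium is unique.

**Theorem 6** *Let two $MD_{\sigma(\pi)}$ agents play any zero-sum game from any interior policies. Every agent $i$ that has a spare action satisfies*
$$|\pi_i^t-\pi_i^*|^2=O\big(t^{-\alpha(1-\alpha)}\big)\qquad\text{and}\qquad t^\alpha\sigma(\pi_i^t)\to\alpha/\kappa_i .$$
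*In particular, if both agents have a spare action, play converges to a Nash equilibrium that does not depend on the start.*

**Proof :** Apply Lemma 5 with $G=0$. For $j\in U$ it gives $b_j(s_j(t)/t)\to0$, and so $s_j(t)/t\to c_j$. The other actions have $s_j(t)=O(t^\alpha)$. Hence $\rho_i(t)/t^\alpha\to\kappa_i/\alpha$, which is positive when $U_i\neq\emptyset$. The first sum in Lemma 5 now gives the rate. □

**Games with a unique equilibrium** An agent without spare actions has no clock of its own. When the equilibrium is unique, its opponent's clock is enough for both.

**Theorem 7** *Let $\alpha<1/2$, and let the zero-sum game have a unique equilibrium $\pi^*$.*

1. *If $\pi^*$ is not completely mixed, self-play of $MD_{\sigma(\pi)}$ converges to $\pi^*$ from every interior start.*
2. *If $\pi^*$ is completely mixed, no pair of regularized learners converges to $\pi^*$ from any other start.*

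**Proof :** Part 2 is the conservation law of [3]. There $c=0$, so (9) says that the sum of the Bregman divergences
$$D_i=\psi_i(z_i)-\pi_i^*\cdot z_i+h_i(\pi_i^*)$$
is constant. Each $D_i$ is a non-negative continuous function of $\pi_i$ that vanishes only at $\pi_i^*$.

For part 1, by Theorem 6 and symmetry we may assume $U_1=\emptyset$ and $U_2\ne\emptyset$. Put $y_i=\pi_i^t-\pi_i^*=\dot\xi_i$ and $N=\rho_2|y_2|^2$. We know that $y_2\to0$. Since $D_1=h(\pi_1^*)-h(\pi_1)+y_1\cdot z_1$, Lemma 1(1) and the convexity of $h$ give
$$\tfrac12\rho_1|y_1|^2\le D_1\le y_1\cdot\big(z_1-\nabla h(\pi_1^*)\big).\tag{14}$$
By (3), $\rho_1$ is bounded away from 0, so it suffices to show that $D_1\to0$. Step 1 shows that $D_1+N/2$ has a limit. Step 2, which imitates the virial theorem of mechanics, shows that the limit is 0. Below, $s$ and $c$ denote agent 2's blocks; agent 1's block of $c$ is zero.

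**Step 1:** As $E=\{\pi^*\}$, (10) gives $\xi=O(t^\alpha)$ and $s_j=tc_j+O(t^\alpha)$. For $j\in A_2\setminus U_2$ we have $\pi^*(j)>0$, so $s_j$ converges, by (3). Since $2\alpha<1$, it follows that $\rho_2-\kappa_2t^\alpha/\alpha$ and $\pi_2^*\cdot s$ both converge. By (4),
$$c\cdot\pi_2^t=\kappa_2t^{\alpha-1}\big(f_2^*+\pi_2^*\cdot y_2+\tfrac12|y_2|^2\big)+O(t^{2\alpha-2}).$$
Integration by parts, with $\xi=O(t^\alpha)$, shows that
$$\int_1^\infty t^{\beta-1}y_i\,dt\ \text{ converges for every }\beta\le\alpha.\tag{15}$$
Substitute these facts into (9), using Lemma 1(2) for agent 2. The terms $\kappa_2f_2^*T^\alpha/\alpha$ cancel, and we find that
$$D_1(T)+\tfrac12N(T)+\frac{\kappa_2}2\int_1^Tt^{\alpha-1}|y_2|^2dt$$
has a finite limit. All three terms are non-negative and the third is non-decreasing. Hence $\int_1^\infty N\,dt/t<\infty$, and $D_1+N/2$ has a finite limit. In particular, $y_2=O(t^{-\alpha/2})$.

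**Step 2:** Let $W=\xi_1\cdot\mathbf R\,\xi_2=O(t^{2\alpha})$. By (8),
$$\dot W=y_1\cdot(z_1-z_1^0)-y_2\cdot(z_2-z_2^0+tc).$$
By (4) and $y_2\cdot\mathbf 1=0$,
$$y_2\cdot(z_2+tc)=N+\rho_2\,\pi_2^*\cdot y_2-y_2\cdot(s-tc).$$
In the last product a spare action contributes $O(t^{\alpha-1})\,O(t^\alpha)$, and any other action contributes $O(t^{-\alpha/2})$. Together with (14), this gives
$$D_1\le\dot W+N+\frac{\kappa_2}\alpha t^\alpha\,\pi_2^*\cdot y_2+\big(z_1^0-\nabla h(\pi_1^*)\big)\cdot y_1+O\big(t^{2\alpha-1}+t^{-\alpha/2}\big).$$
Divide by $t$ and integrate over $[1,T]$. Every integral on the right stays bounded: the first by parts, the second by Step 1, the next two by (15), and the last because $\alpha<1/2$. Thus $\int_1^\infty(D_1+N/2)\,dt/t<\infty$, which forces the limit in Step 1 to be 0. □

Almost every zero-sum game has a unique equilibrium, and its two supports then have equal size [5]. So Theorem 7 gives convergence in almost every zero-sum game in which the agents have different numbers of actions.

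**Constant step size** For larger $\alpha$ the damping also overcomes the discretization error, however large the step.

**Theorem 8** *Let $\alpha>1/2$. Suppose the zero-sum game has a unique equilibrium $\pi^*$, and both agents have a spare action. For every constant $\eta>0$ and every interior start, self-play of the discrete form satisfies*
$$|\pi^t-\pi^*|^2=O\big(t^{-\alpha(1-\alpha)}+t^{1-2\alpha}\big).$$

**Proof :** By (8) and Lemma 1(4), at time $t$ each agent plays an $O(t^{\alpha-1})$-best response to the average of its opponent's past policies. Leslie and Collins [20] prove that in a two-agent zero-sum game, if both agents play $\epsilon_t$-best responses to these averages with $\epsilon_t\to0$, then the averages converge to the set of equilibria. So $X(t)/t\to\pi^*$ and $z^t/t\to-c$.

By Lemma 1(4), $s_j(t)/t\to c_j$. Hence $\rho_i(t)/t^\alpha\to\kappa_i/\alpha>0$ for both agents. Now (7) gives $G(T)=O(T^{1-\alpha})$, which is $O(T^\alpha)$. The result follows from Lemma 5. □

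### 5.4 Learners with constant regret

In passing from ReDVaLeR to $RV_{\sigma(t)}$, constant regret was weakened to sublinear regret. We have made the same concession, and we now show that a regularized learner cannot avoid it.

Such a learner has bounded regret against all bounded payoff sequences exactly when $h$ is bounded. Indeed, by (2), bounded regret is equivalent to an upper bound on $\hat z-\psi(z)$. This quantity lies between $h(Q(z))$ and $\sup h$, and a convex $h$ is bounded below on the simplex.

**Theorem 9** *Let a zero-sum game have a unique equilibrium $\pi^*$, which is not pure. For any two bounded regularizers, the starts from which play fails to converge to $\pi^*$ have positive measure.*

**Proof :** Assume $0\le h_i\le H$, so that $\hat z-H\le\psi_i(z)\le Q_i(z)\cdot z\le\hat z$. For each agent, measure $z$ relative to one fixed action in its support. Let $u\in\mathbb R^p$, with $p\ge1$, collect these differences for the other support actions of both agents. Let $w\in\mathbb R^m$ collect them for the spare actions. The map $(u,w)\mapsto\pi$ is a diffeomorphism. The flow preserves volume in $(u,w)$, since each agent's velocity depends only on the other agent.

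Consider starts in the box $\Omega=[-r,r]^p\times[-\Lambda,0]^m$. Identity (9) holds for any regularizers, and gives
$$\sum_i(\hat z_i^t-\pi_i^*\cdot z_i^t)+c\cdot X(t)\le4r+2H.$$
So $u^t$ and the spare coordinates of $\xi(t)$ are bounded independently of $t$ and $\Lambda$. By (8), so are the $u$-coordinates of $M\xi(t)$.

These bounds control all of $\xi(t)$. To see this, take a vector $\xi$ that sums to zero for each agent and vanishes on $U$, and suppose the $u$-coordinates of $M\xi$ vanish. Then $\pi^*+\epsilon\xi$ is an equilibrium for small $\epsilon$, so $\xi=0$. Hence $\xi(t)$ is bounded. By (8), $|w^t+tc_U-w^0|\le C$, where $c_U=(c_j)_{j\in U}$ and $C$ does not depend on $t$ or $\Lambda$.

We always have $\pi_i(j)(\hat z_i-z_j)\le H$. So a trajectory that converges to $\pi^*$ eventually has $u^t\in[-r_0,r_0]^p$, where $r_0=1+H/\min_{j\notin U}\pi^*(j)$. By volume preservation and Fatou's lemma, the convergent starts in $\Omega$ have volume at most $(2r_0)^p(\Lambda+2C)^m$. For $r=2r_0$ and large $\Lambda$, this is less than the volume of $\Omega$. □

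Constant regret is still compatible with *local* convergence, even in general-sum games with any number of agents. The idea is to move ReDVaLeR's pull towards the equilibrium into the regularizer. Let $\mathcal B_i$ be a countable set of policies on the boundary of $\Delta(A_i)$, with summable weights $w_q>0$, and put
$$g_i(\pi)=\sum_j\pi(j)\log\pi(j)+\sum_{q\in\mathcal B_i}w_q|\pi-q|.$$
The second sum is convex and Lipschitz. It is smooth in the interior because every $q$ is on the boundary. So $g_i$ is a bounded regularizer. Recall that an equilibrium is *quasi-strict* if each unused action earns strictly less than the used ones.

**Theorem 10** *In any finite game, let $\pi^*$ be a quasi-strict equilibrium with $\pi_i^*\in\mathcal B_i$ for all $i$. Then the learners with regularizers $g_i$ converge to $\pi^*$ from a non-empty open set of starts.*

**Proof :** Consider one agent, with equilibrium support $S$. Write $y=\pi-\pi^*$, $e=y/|y|$ and $w=w_{\pi^*}$. Let $Pv$ equal $v$ minus its mean over $S$ on the coordinates in $S$, and 0 elsewhere. If $\mu$ is the probability outside $S$, then $|y-Py|\le2\mu$. Therefore
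$$|Pe|\le\tfrac12\quad\Longrightarrow\quad|y|\le4\mu.\tag{16}$$

The optimality condition reads $z=\lambda\mathbf 1+\log\pi+we+\gamma(\pi)$, where $\gamma$ collects the terms with $q\ne\pi^*$. The series for $\gamma$ converges uniformly, so $\gamma$ is bounded and has a limit at $\pi^*$. Hence $Pz=wPe+\theta(\pi)$, where $\theta(\pi)$ has a limit $\theta^*$ as $\pi\to\pi^*$.

Choose $\delta,a>0$ so that the following hold for every agent whenever all agents have $|y|\le\delta$:

- $|\theta-\theta^*|\le w/16$;
- the probabilities in $S$ are bounded away from 0;
- each action outside $S$ earns at least $a$ less than each action in $S$.

For $\epsilon<\delta$, take the interior starts at which every agent has $|y|<\epsilon$ and $|Pe|<1/4$. This set is open. It is non-empty, since $y$ can be a negative constant on $S$ and a positive constant outside $S$. Let $\tau$ be the first time at which some agent has $|y|=\delta$ or $|Pe|=1/2$.

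For $j\notin S$ and $l\in S$, the difference $z_j-z_l=\log(\pi(j)/\pi(l))+O(1)$ falls at rate at least $a$ until time $\tau$. With (16), this gives $|y^t|\le C\epsilon\exp(-at)$ for all agents and all $t\le\tau$, where $C$ does not depend on $\epsilon$. The vector $PV$ is Lipschitz in the profile and vanishes at the equilibrium, so $|Pz^t-Pz^0|\le C'\epsilon$. Hence $|Pe^t|\le\frac14+\frac18+C'\epsilon/w$. For small $\epsilon$ neither stopping condition can be met. So $\tau=\infty$ and $y^t\to0$. □

An agent that knows its portion, as in [2], can take $\mathcal B_i=\{\pi_i^*\}$. Alternatively, let $\mathcal B_i$ contain all boundary policies with algebraic coordinates. Isolated equilibria of games with rational payoffs are algebraic. So a single learner then covers, in all such games, every isolated quasi-strict equilibrium at which each agent leaves an action unused. Examples are the equilibrium $\langle[0,\frac56,\frac16],[\frac9{13},\frac4{13},0]\rangle$ of Table 2 in [2], and the equilibrium of the Shapley game after a strictly dominated action is added for each agent.

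## 6 Conclusion

We have shown that a discarded action can do the work of a σ-schedule. $MD_{\sigma(\pi)}$ has no clock, no memory beyond its policy and no knowledge of an equilibrium. It achieves (a) best response against eventually stationary opponents, (b) regret $O(T^\alpha)$, and (c) convergence in self-play in all zero-sum games where both agents have a spare action. When the equilibrium is unique and $\alpha<1/2$, one spare action in the whole game is necessary and sufficient.

These results have limits. We prove convergence from interior starts, and do not claim Lyapunov stability. The no-regret guarantee is for continuous time; with a fixed step, Lemma 1(3) bounds the limiting average regret only by $O(\eta)$. The general-sum result is local, and does not cover the Shapley game itself. If a zero-sum game has several equilibria and only one agent has a spare action, Theorem 6 shows that this agent converges, and we leave the convergence of the other agent open.
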